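\documentclass[journal]{IEEEtran}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{cite}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}

\begin{document}
\title{Transportation Inequalities and Contraction Coefficients for the Quantum $W_1$ Distance\\ Do Not Tensorize}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For probability distributions on strings, the best constant $C$ in Marton's transportation inequality is subadditive under products, and the $W_1$ contraction coefficient of a product of channels is the largest coefficient of the factors.
We prove that both properties fail for the quantum $W_1$ distance of De Palma, Marvian, Trevisan and Lloyd, and that a large violation can be postponed to any prescribed number of copies.
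For every fixed $r$ and all large $n$, there is a full-rank state $\sigma$ of $n$ qubits with $C(\sigma^{\otimes r})=O(\ln n)$ and $C(\sigma^{\otimes(r+1)})=\Omega(n^2/\ln n)$.
The ratio of these two constants is always $O(n^2)$, and our examples attain this order for qudits of dimension at least $n$.
For every $r$ and $\epsilon>0$, there is a channel on one qudit of sufficiently large dimension whose first $r$ tensor powers have contraction coefficient at most $\epsilon$, while all the higher powers have coefficient at least $1-\epsilon$.
For channels on $n$ qubits, the coefficient can jump from $\mathrm{e}^{-\Omega(n)}$ to $\Omega(n)$.
All the examples come from a random channel that is almost constant on $r$ uses and transmits information on $r+1$ uses.
\end{abstract}

\begin{IEEEkeywords}
Quantum Wasserstein distance, transportation inequalities, tensorization, contraction coefficients, random unitaries.
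\end{IEEEkeywords}

\section{Introduction}

\subsection{Motivations}
\IEEEPARstart{T}{ransportation} inequalities are useful in high dimension largely because they tensorize: once they are known for independent subsystems, they follow for the whole system.
De Palma, Marvian, Trevisan and Lloyd \cite{DMTL} introduced a $W_1$ distance for the states of $n$ qudits and proved two results of this kind.
To state the first, let $C(\sigma)$ be the smallest constant such that
\begin{equation}\label{eq:TC}
\|\rho-\sigma\|_{W_1}\le\sqrt{C(\sigma)\,S(\rho\|\sigma)}
\end{equation}
for all the states $\rho$ with finite relative entropy $S(\rho\|\sigma)$.
Their quantum Marton inequality \cite[Theorem 2]{DMTL} says that $C(\sigma)\le n/2$ if $\sigma$ is a product of one-qudit states.
The second result \cite[Proposition 11]{DMTL} concerns a one-qudit channel $\Phi$.
If $\mathcal{E}$ is the constant channel that outputs a fixed state of $\Phi$, then
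\begin{equation}\label{eq:sandwich}
\tfrac12\|\Phi-\mathcal{E}\|_{1\to1}\le\|\Phi^{\otimes n}\|_{W_1\to W_1}\le\|\Phi-\mathcal{E}\|_\diamond\,,
\end{equation}
where the middle term is the $W_1$ contraction coefficient, and the norms on the left and on the right are the largest output trace norms without and with a reference system.

Both results say less than their classical counterparts.
The first covers only factors made of one qudit, and the upper bound of the second involves a reference system that is absent from the problem.
Since the quantum $W_1$ distance is itself additive on product states, one may hope to remove these restrictions.
We show that this is impossible.

\subsection{Classical tensorization}
Let $p$ and $q$ be probability distributions on strings, and define $C$ as in \eqref{eq:TC} with the classical $W_1$ distance induced by the Hamming distance.
A joint distribution $\mu$ can be transported to $p\otimes q$ by first moving its marginal to $p$, and then moving each conditional distribution to $q$.
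Together with the chain rule for the relative entropy, this gives \cite{Marton,GL}
\begin{equation}\label{eq:classical}
C(p\otimes q)\le C(p)+C(q)\,.
\end{equation}
Two related facts are even simpler.
The Hamming diameter of a product of sets is the sum of the diameters.
The $W_1$ contraction coefficient of a product of stochastic maps is the largest coefficient of the factors, because two neighboring inputs differ in only one factor.

\subsection{Our contribution}
We prove that all three facts fail in the quantum setting, and that controlling any fixed number of copies does not restore them.
Fix $r\ge1$.
The implicit constants below depend only on $r$.

Our main result (Theorem \ref{thm:marton}) provides, for all large $n$, a full-rank state $\sigma$ of $n$ qubits with
\begin{equation}\label{eq:main}
C(\sigma^{\otimes r})=O(\ln n)\,,\quad C(\sigma^{\otimes(r+1)})=\Omega\left(\frac{n^2}{\ln n}\right)\,.
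\end{equation}
The first constant is far below the bound $rn/2$ for product states.
The second is within a logarithm of the bound $O(n^2)$ that Pinsker's inequality gives for every state.
We also prove that the ratio of the two constants is always $O(n^2)$ (Proposition \ref{prop:opt}).
For qudits of dimension $d\ge n$ our examples have ratio $\Omega(n^2)$, which settles the order of the largest possible violation in that regime.

The same construction gives the following examples:
\begin{itemize}
\item For any $\epsilon>0$, a channel $\Phi$ on one qudit, of dimension depending on $r$ and $\epsilon$, such that $\|\Phi^{\otimes n}\|_{W_1\to W_1}$ is at most $\epsilon$ for $n\le r$ and at least $1-\epsilon$ for $n>r$ (Theorem \ref{thm:qudit}).
Hence the diamond norm in \eqref{eq:sandwich} cannot be replaced by a dimension-independent multiple of the $1\to1$ norm.
\item For large $n$, a channel on $n$ qubits whose $r$-th power contracts the $W_1$ distance by a factor $\mathrm{e}^{-\Omega(n)}$, and whose next power can expand it by a factor $\Omega(n)$ (Theorem \ref{thm:qubits}).
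\item For large $n$, a subspace of $n$ qubits whose $r$-th power has $W_1$ diameter $O(\ln n)$, and whose next power has diameter $\Omega(n)$ (Theorem \ref{thm:diam}).
\end{itemize}

The common ingredient is a channel whose output on $r$ uses is almost independent of the input, even if the input is entangled, while $r+1$ uses transmit information (Theorem \ref{thm:channel}).
The channel applies random unitaries to $r+1$ registers and the transpose of a random unitary to one more register.
Information gets through only if each of the $r+1$ unitaries can be traded for a transpose across a maximally entangled pair, and this takes $r+1$ uses.
We make this rigorous by showing that a tensor power of the random channel is uniformly close to its average (Section \ref{sec:word}).
A quantum error-correcting code then converts a constant trace distance into a $W_1$ distance of order $n$.

\subsection{Related works}
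De Palma and Rouz\'e \cite{DR} bound $C(\sigma)$ for several classes of correlated states, including high-temperature Gibbs states of commuting Hamiltonians.
Gao and Rouz\'e \cite{GR} study the contraction of quantum transport distances as a coarse Ricci curvature.
Araiza, Junge and Wu \cite{AJW} obtain tensorization properties for completely bounded transport quantities, which allow a reference system.
Cao \cite{Cao} gives counterexamples to the tensorization of strong data processing constants for quantum divergences.
To our knowledge, no counterexample was known for the constant $C$ or for the $W_1$ contraction coefficient.

It is known that an almost constant channel can be far from constant on half of an entangled state \cite{HLSW}.
There the other half reaches the receiver without noise, whereas here it must pass through the same almost constant channel.
Our channel descends from the random unitary channels of Hastings \cite{Hastings}, and the first step of its analysis is a bound of Haagerup type, a tool brought to additivity problems in Refs. \cite{Collins,CY}.
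Its closest precursor is in Ref. \cite[Section 3.1]{lownoise}, which compares one and two uses of a channel that mixes the identity with symmetric unitaries.
The complement of that channel is a word channel with one slot, in the sense of Definition \ref{defn:word} below.
Wang \cite{Wang} constructs channels whose Holevo information is arbitrarily small for one use and arbitrarily large for two.
As a by-product, we extend this separation to $r$ and $r+1$ uses (Corollary \ref{cor:holevo}).
For the quantum capacity, the need for unboundedly many uses was proved in Ref. \cite{Cubitt}.

\section{Notation}
We follow the conventions of Ref. \cite{DMTL}.
For $d\ge2$, let $\mathcal{H}_n=(\mathbb{C}^d)^{\otimes n}$.
We write $\mathcal{S}_n$ for its states and $\mathcal{O}_n^T$ for its traceless self-adjoint operators.
The Schatten norms are $\|\cdot\|_p$, and entropies are in nats.
The $W_1$ norm of $X\in\mathcal{O}_n^T$ is
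\begin{equation}\label{eq:W1}
\|X\|_{W_1}=\frac12\min\sum_{i=1}^n\|X^{(i)}\|_1\,,
\end{equation}
where the minimum runs over the decompositions $X=\sum_iX^{(i)}$ with $X^{(i)}\in\mathcal{O}_n^T$ and $\Tr_iX^{(i)}=0$.
The contraction coefficient $\|\Phi\|_{W_1\to W_1}$ is the induced norm of $\Phi$ on $\mathcal{O}_n^T$.

We use the following known bounds.
From \cite[Proposition 2]{DMTL},
\begin{equation}\label{eq:trace}
\tfrac12\|X\|_1\le\|X\|_{W_1}\le\tfrac n2\|X\|_1\,,
\end{equation}
with equality on the left if $\Tr_iX=0$ for some $i$.
From \cite[Proposition 4]{DMTL} and \cite[Lemma 4]{DR}, for any set of qudits $\mathcal{I}\subseteq[n]=\{1,\ldots,n\}$,
\begin{equation}\label{eq:discard}
\|\Tr_{\mathcal I}X\|_{W_1}\le\|X\|_{W_1}\le|\mathcal I|\,\|X\|_1+\|\Tr_{\mathcal I}X\|_{W_1}\,.
\end{equation}
Pinsker's inequality $\|\rho-\sigma\|_1^2\le2S(\rho\|\sigma)$ and \eqref{eq:trace} give $C(\sigma)\le n^2/2$ for any $\sigma\in\mathcal{S}_n$.

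A subspace of $\mathcal{H}_n$ with projector $P$ is a code of distance at least $\Delta$ if $PEP$ is a multiple of $P$ for every operator $E$ acting on fewer than $\Delta$ qudits.
Tensor powers of such a code also have distance at least $\Delta$.
By the quantum Gilbert--Varshamov bound \cite{CRSS}, for all large $n$ there is a code on $n$ qubits with
\begin{equation}\label{eq:GV}
\textnormal{dimension}\ge2^{n/5}\,,\qquad\textnormal{distance}\ge n/8\,.
\end{equation}
Embedding each qubit in a qudit gives the same parameters for every $d$.

\section{Word channels}\label{sec:word}
Our examples are built from the following family of channels.

\begin{defn}[Word channel]\label{defn:word}
Let $\mathcal{A}$ be a nonempty finite alphabet with $0\notin\mathcal{A}$.
Let $U=(U_\alpha)_{\alpha\in\mathcal{A}}$ be unitaries on $\mathbb{C}^K$, and set $U_0=\I$.
Consider $s$ copies of $\mathbb{C}^K$, called slots, each declared either \emph{direct} or \emph{transposed}.
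A word is an element of $(\mathcal{A}\cup\{0\})^s$, and $N=(|\mathcal{A}|+1)^s$ is the number of words.
For a word $w$, let $V_w$ be the tensor product that acts on the slot $i$ as $U_{w_i}$ if the slot is direct, and as the transpose $U_{w_i}^{\mathsf T}$ otherwise.
The word channel of a probability distribution $p$ on the words is
\begin{equation}
\Theta_U(\rho)=\sum_{v,w}\sqrt{p_vp_w}\;\Tr\left[V_w\,\rho\,V_v^\dag\right]|w\rangle\langle v|\,.
\end{equation}
It applies the isometry $\sum_w\sqrt{p_w}\,|w\rangle\otimes V_w$ and discards the slots.
We set $\omega_p=\sum_wp_w|w\rangle\langle w|$.
\end{defn}

A tensor power of a word channel is a word channel with the same unitaries and more slots.
From now on, the $U_\alpha$ are independent and Haar distributed, and $\bar\Theta=\E\,\Theta_U$.
In this section, $c$ denotes constants that depend only on $s$.

\subsection{Fluctuations}
The following Proposition \ref{prop:fluct} shows that a word channel in which every letter is rare is close to its average, even on inputs that depend on $U$.

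\begin{prop}\label{prop:fluct}
Let $K=N^6$, and suppose that each letter of $\mathcal{A}$ occurs in a word drawn from $p$ with probability at most $\theta$.
Then,
\begin{equation}
\E\max_\rho\left\|\Theta_U(\rho)-\bar\Theta(\rho)\right\|_1\le c\,(\ln K)^{s+\frac12}\sqrt\theta+\frac cN\,.
\end{equation}
\begin{proof}
For $a\in\mathbb{C}^N$, let $f_a=\sum_wa_wV_w$, and let
\begin{equation}
\Lambda=\max_{\|a\|_2=1}\|f_a\|_\infty\,.
\end{equation}
We first prove that
\begin{equation}\label{eq:Lambda}
\E\,\Lambda^4\le c\,(\ln K)^{2s}\,.
\end{equation}
Let $\beta_k$ be the maximum of $\E\|f_a\|_\infty^2$ over the unit vectors $a$ supported on words with at most $k$ nonzero entries, so that $\beta_0=1$.
Fix such a vector with $k\ge1$.
Let $g_\alpha$ be the part of the sum $f_a$ over the words that contain $\alpha$, and split it into $s$ pieces according to the first slot where $\alpha$ occurs.
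Each piece is a unitary on that slot times a sum over distinct words with at most $k-1$ nonzero entries.
Therefore,
\begin{equation}
\sum_\alpha\E\|g_\alpha\|_\infty^2\le s\,\beta_{k-1}\sum_\alpha\sum_{w\ni\alpha}|a_w|^2\le s^2\beta_{k-1}\,.
\end{equation}
Multiplying all the $U_\alpha$ by a common phase shows that $\E V_w=0$ for every nonzero word, hence $\|\E f_a\|_\infty\le1$.
Since $f_a-g_\alpha$ does not depend on $U_\alpha$, Lemma \ref{lem:ES} of Appendix \ref{app:lemmas} gives
\begin{equation}
\beta_k\le2+120\,s^3\,\beta_{k-1}\ln K\,,
\end{equation}
and $\beta_s\le c\,(\ln K)^s$.
In the metric of Lemma \ref{lem:net}, each $V_w$ is an $s$-Lipschitz function of $U$, so $f_a$ is $s\sqrt N$-Lipschitz for $\|a\|_2\le1$.
That lemma, applied in real dimension $2N$, yields \eqref{eq:Lambda}.

By the singular value decomposition, any $N\times N$ matrix $G$ satisfies
\begin{equation}\label{eq:SVD}
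\Big\|\sum_{v,w}G_{vw}V_v^\dag V_w\Big\|_\infty\le\Lambda^2\,\|G\|_1\,.
\end{equation}
Let $M$ be a self-adjoint $N\times N$ matrix with $\|M\|_\infty\le1$.
The adjoint channel sends it to
\begin{equation}\label{eq:adjoint}
\Theta_U^\dag(M)=\sum_{v,w}\left(\omega_p^{1/2}M\omega_p^{1/2}\right)_{vw}V_v^\dag V_w\,.
\end{equation}
Let $\Pi_\alpha$ be the projector onto the words that contain $\alpha$.
It commutes with $\omega_p$, and we have $\Tr[\omega_p\Pi_\alpha]\le\theta$ and $\sum_\alpha\Pi_\alpha\le s\,\I$.
Let $h_\alpha$ be the part of the sum \eqref{eq:adjoint} where $v$ or $w$ contains $\alpha$.
Its matrix of coefficients is
\begin{equation}
G_\alpha=\omega_p^{1/2}\left(M\Pi_\alpha+\Pi_\alpha M(\I-\Pi_\alpha)\right)\omega_p^{1/2}\,,
\end{equation}
and H\"older's inequality gives
\begin{align}
\|G_\alpha\|_1&\le2\,\|\omega_p^{1/2}M\Pi_\alpha\|_2\,\|\Pi_\alpha\omega_p^{1/2}\|_2\nonumber\\
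&\le2\sqrt{\theta\,\Tr[\omega_pM\Pi_\alpha M]}\,.
\end{align}
Hence $\sum_\alpha\|G_\alpha\|_1^2\le4s\theta$, and from \eqref{eq:SVD},
\begin{equation}
\sum_\alpha\E\|h_\alpha\|_\infty^2\le4\,s\,\theta\;\E\,\Lambda^4\,.
\end{equation}
Lemma \ref{lem:ES} and \eqref{eq:Lambda} now imply
\begin{equation}
\E\big\|\Theta_U^\dag(M)-\bar\Theta^\dag(M)\big\|_\infty\le c\,(\ln K)^{s+\frac12}\sqrt\theta\,.
\end{equation}

It remains to move the maximum over $M$ inside the expectation.
The absolute values of the coefficients in \eqref{eq:adjoint} sum to at most $N$, so $\Theta_U^\dag(M)$ is $2sN$-Lipschitz in $U$.
We apply Lemma \ref{lem:net} in real dimension $N^2$, where its error term is at most $cN^2/\sqrt K=c/N$.
The claim follows from the duality between the trace norm and the operator norm.
\end{proof}
\end{prop}

\subsection{The average channel}
The following Proposition \ref{prop:mean} restricts the coherences that can survive the average.
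Given two words $v$ and $w$, we count the slots where they differ as follows:
\begin{center}
\begin{tabular}{l|cc}
 & direct & transposed\\\hline
$v_i=0$, $w_i\ne0$ & $A$ & $A'$\\
$v_i\ne0$, $w_i=0$ & $B$ & $B'$\\
$v_i\ne w_i$, both nonzero & $F$ & $F'$
\end{tabular}
\end{center}

\begin{prop}\label{prop:mean}
Let $K\ge s$.
Then $\|\E\,V_v^\dag V_w\|_\infty\le c/\sqrt K$ unless
\begin{equation}\label{eq:balance}
F=F'=0\,,\qquad A=B'\,,\qquad B=A'\,.
\end{equation}
\begin{proof}
The operator $V_v^\dag V_w$ is the identity on the slots with $v_i=w_i$, and we remove them.
The matrix element $\langle x|V_v^\dag V_w|y\rangle$ is a product over the remaining slots.
If $Y=U_{w_i}$ and $Z=U_{v_i}$, the factor of the slot $i$ is the corresponding entry of
\begin{equation}\label{eq:table}
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|cc}
 & \textnormal{direct} & \textnormal{transposed}\\\hline
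A,\,A' & Y_{x_iy_i} & Y_{y_ix_i}\\
B,\,B' & \bar Z_{y_ix_i} & \bar Z_{x_iy_i}\\
F,\,F' & \sum_{z_i}\bar Z_{z_ix_i}Y_{z_iy_i} & \sum_{z_i}\bar Z_{x_iz_i}Y_{y_iz_i}
\end{array}
\end{equation}
The expectation vanishes unless each letter contributes as many plain entries as conjugated entries.
We assume that this is the case, so that $A+A'=B+B'$, and we let $t$ be the total number of plain entries.

We apply the Weingarten formula and its asymptotic bound \cite{CS} to each letter.
They express the expectation as a sum over pairs of letter-preserving bijections between the plain and the conjugated entries.
In each term, the first bijection identifies row indices, the second identifies column indices, and the coefficient has modulus at most $cK^{-t}$.
There are at most $(t!)^2$ terms.

We represent a term by a graph whose vertices are the indices $x_i,y_i,z_i$ and whose $2t$ edges are the identifications.
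Each $x_i$ and $y_i$ has degree one and each $z_i$ has degree two, so the components are paths and cycles.
Up to its coefficient, the term is a tensor product over the components, which contribute to the operator norm as follows:
\begin{itemize}
\item A cycle gives a factor $K$. It has at least two edges, since the two entries that share $z_i$ belong to different letters.
\item A path between two $x$ indices or two $y$ indices gives the vector $\sum_j|jj\rangle$ or its adjoint, of norm $\sqrt K$.
\item A path between an $x$ index and a $y$ index gives an identity map between slots, of norm one.
\end{itemize}
A component with $e$ edges thus contributes at most $K^{e/2}$.
A path contributes at most $K^{(e-1)/2}$, unless it is a single edge between two $x$ indices or two $y$ indices.
The term therefore has norm at most $c/\sqrt K$, unless all the paths are of this exceptional kind.

Suppose that they are.
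The $y$ indices that label columns of plain entries are then matched bijectively with the $y$ indices that label columns of conjugated entries.
From \eqref{eq:table}, this means $A+F=B'$.
The same count for the $x$ indices that label rows gives $A=B'+F'$.
Hence $F=F'=0$ and $A=B'$.
Finally, $A+A'=B+B'$ gives $B=A'$, and the claim follows.
\end{proof}
\end{prop}

\section{A channel that needs \texorpdfstring{$r+1$}{r+1} uses}\label{sec:channel}
We now choose the distribution of the words so that distinct words cannot satisfy \eqref{eq:balance} on $r$ uses.

\begin{thm}\label{thm:channel}
For any integers $r,q\ge1$ there is $\kappa>0$ with the following property.
For any $0<\epsilon\le1/2$ there exist a Hilbert space $\mathcal{K}=(\mathbb{C}^2)^{\otimes q}\otimes\mathcal{K}'$ of dimension $D\le\epsilon^{-\kappa}$, a state $\omega$ of $\mathcal{K}$ and an isometry $T:\mathcal{K}\to\mathcal{K}\otimes\mathcal{K}$ such that the channel $\Phi(\rho)=\Tr_2[T\rho\,T^\dag]$ satisfies:
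\begin{enumerate}
\item For any state $\rho$ of $\mathcal{K}^{\otimes r}$,
\begin{equation}\label{eq:constant}
\left\|\Phi^{\otimes r}(\rho)-\omega^{\otimes r}\right\|_1\le\epsilon\,.
\end{equation}
\item There are states $\rho_x=|x\rangle\langle x|\otimes\gamma$ of $\mathcal{K}^{\otimes(r+1)}$, where $x\in\{0,1\}^q$ is stored in the $q$ qubits of the first copy, and a measurement with the following outcome on $\Phi^{\otimes(r+1)}(\rho_x)$.
Independently for each $b\in[q]$, it returns $x_b$ with probability $2^{-r-1}$, and an erasure symbol otherwise.
\end{enumerate}
\begin{proof}
Let $m$ be a large integer and $\mathcal{A}=[q]\times[m]$.
The space $\mathcal{K}'$ consists of $q$ blocks, each with $r+1$ direct slots and one transposed slot.
We set
\begin{equation}
s=q\,r\,(r+2)\,,\quad N=(qm+1)^s\,,\quad K=N^6\,,
\end{equation}
so that $r$ copies of $\mathcal{K}'$ have $s$ slots.
The distribution $p$ on the words of one copy is defined by the following independent choices in each block $b$:
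\begin{itemize}
\item With probability $1/2$, all the direct slots carry $0$. Otherwise, they carry independent uniform letters of $\{b\}\times[m]$.
\item With probability $1/2$, the transposed slot carries $0$. Otherwise, it carries a uniform letter of $\{b\}\times[m]$.
\end{itemize}
Let $e_b(w)\in\{0,1\}$ indicate whether the direct slots of the block $b$ carry letters.
We define
\begin{equation}
T\,|x\rangle|\psi\rangle=\sum_w(-1)^{x\cdot e(w)}\sqrt{p_w}\;|w\rangle\otimes|x\rangle\,V_w|\psi\rangle\,,
\end{equation}
where the span of the words is identified with a subspace of $\mathcal{K}$, and we set $\omega=\omega_p$.

\emph{Proof of 1).}
Let $\Theta_U$ be the word channel of $p^{\otimes r}$.
Let $v\ne w$ be in the support of $p^{\otimes r}$, and let $b$ be such that they differ in the block $b$ of some copy.
Restrict both words to the $r$ copies of this block.
The resulting counts $A$ and $B$ are multiples of $r+1$, while $A',B'\le r$.
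Condition \eqref{eq:balance} would then force all six counts to vanish, which is impossible because the restricted words differ.
Blocks with different labels use independent unitaries, so $\E\,V_v^\dag V_w$ is a tensor product over $b$ of contractions.
Proposition \ref{prop:mean} thus gives $\|\E\,V_v^\dag V_w\|_\infty\le c/\sqrt K$, and for any $\rho$,
\begin{equation}
\left\|\bar\Theta(\rho)-\omega^{\otimes r}\right\|_1\le\frac{cN}{\sqrt K}\le\frac cN\,.
\end{equation}
Each letter occurs with probability at most $s/m$.
By Proposition \ref{prop:fluct}, for all $m\ge m_0(r,q)$ we can fix $U$ such that
\begin{equation}\label{eq:m13}
\max_\rho\left\|\Theta_U(\rho)-\omega^{\otimes r}\right\|_1\le m^{-1/3}\,.
\end{equation}
The channel $\Phi^{\otimes r}$ can be implemented by measuring the $qr$ qubits, applying $\Theta_U$, and conjugating by a diagonal unitary that depends on the outcome.
This unitary commutes with $\omega^{\otimes r}$, so by convexity \eqref{eq:m13} also holds for $\Phi^{\otimes r}$.
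We choose $m=\max(m_0,\lceil\epsilon^{-3}\rceil)$.
The dimension $D=2^qK^{q(r+2)}$ is a polynomial in $m$, hence it is at most $\epsilon^{-\kappa}$ for a suitable $\kappa=\kappa(r,q)$.

\emph{Proof of 2).}
Let $|\phi\rangle=K^{-1/2}\sum_j|jj\rangle$, which satisfies
\begin{equation}\label{eq:ricochet}
(U_\alpha\otimes\I)|\phi\rangle=(\I\otimes U_\alpha^{\mathsf T})|\phi\rangle\,.
\end{equation}
In each block and for each $i\in[r+1]$, we prepare $|\phi\rangle$ on the $i$-th direct slot of the first copy and the transposed slot of the $i$-th copy.
All the other registers, except those storing $x$, are in a fixed product state.
This defines $\gamma$.
The input and the isometry factorize over the blocks, so it suffices to consider one block $b$.

The unpaired slots factor out as well, and we ignore them.
For $j\in(\{b\}\times[m])^{r+1}$, let $|j;0\rangle$ be the word with $j$ on the paired direct slots and zeros on the transposed slots, and let $|0;j\rangle$ be the word with these roles exchanged.
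Each has probability $\nu=2^{-r-2}m^{-r-1}$.
By \eqref{eq:ricochet}, the projection of the image of the input onto the span of all these words is
\begin{equation}
\sqrt\nu\sum_j\big(|0;j\rangle+(-1)^{x_b}|j;0\rangle\big)\otimes\bigotimes_{i=1}^{r+1}(U_{j_i}\otimes\I)|\phi\rangle\,.
\end{equation}
For $y\in\{0,1\}$, let $P_y$ be the projector onto the span of the vectors $|0;j\rangle+(-1)^y|j;0\rangle$.
The measurement $\{P_0,P_1,\I-P_0-P_1\}$ returns $x_b$ with probability $2\nu m^{r+1}=2^{-r-1}$ and never returns $1-x_b$, and the claim follows.
\end{proof}
\end{thm}

We record two consequences.
Any traceless self-adjoint $X$ is $\|X\|_1/2$ times a difference of states, and \eqref{eq:constant} passes to fewer copies by partial trace.
Therefore,
\begin{equation}\label{eq:small}
\left\|\Phi^{\otimes k}(X)\right\|_1\le\epsilon\,\|X\|_1\,,\qquad k\le r\,.
\end{equation}
On the other hand, $X_*=\rho_{0\ldots0}-\rho_{1\ldots1}$ satisfies
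\begin{equation}\label{eq:large}
\tfrac12\big\|\Phi^{\otimes(r+1)}(X_*)\big\|_1\ge1-\left(1-2^{-r-1}\right)^q\,.
\end{equation}
Theorem \ref{thm:channel} also separates the Holevo informations $\chi$ of consecutive powers.
The case $r=1$ of the following statement is due to Wang \cite{Wang}.

\begin{cor}\label{cor:holevo}
For any $r\ge1$ and $R>0$ there is a finite-dimensional channel with $\chi(\Phi^{\otimes r})\le1/R$ and $\chi(\Phi^{\otimes(r+1)})\ge R$.
\begin{proof}
Choosing $x$ uniformly gives $\chi(\Phi^{\otimes(r+1)})\ge q\,2^{-r-1}\ln2$, and we fix $q$ so that this is at least $R$.
By \eqref{eq:constant} and Fannes' inequality, all the outputs of $\Phi^{\otimes r}$ have the same entropy up to $O(\epsilon\ln(D^r/\epsilon))$.
Since $D\le\epsilon^{-\kappa}$, the claim follows for small $\epsilon$.
\end{proof}
\end{cor}

\section{Contraction coefficient}\label{sec:contr}
\subsection{Channels on one qudit}
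The following Theorem \ref{thm:qudit} shows that the middle term of \eqref{eq:sandwich}, which always lies in $[0,1]$, can cross almost the whole interval at any prescribed power.

\begin{thm}\label{thm:qudit}
For any $r\ge1$ and $0<\epsilon\le1/2$ there exist $d$ and a channel $\Phi$ on $\mathbb{C}^d$ such that
\begin{align}
\|\Phi^{\otimes n}\|_{W_1\to W_1}&\le\epsilon&&\textnormal{for } n\le r\,,\\
\|\Phi^{\otimes n}\|_{W_1\to W_1}&\ge1-\epsilon&&\textnormal{for } n>r\,.
\end{align}
\begin{proof}
We apply Theorem \ref{thm:channel} with $q$ such that $(1-2^{-r-1})^q\le\epsilon$, and regard $\mathcal{K}$ as one qudit.
The map $\Phi^{\otimes n}$ preserves the condition $\Tr_iX^{(i)}=0$.
For $n\le r$, the bound therefore follows by applying \eqref{eq:small} to each term of \eqref{eq:W1}.
For $n>r$, let $X=X_*\otimes\omega^{\otimes(n-r-1)}$.
Since $\Tr_1X=0$, we have $\|X\|_{W_1}=1$, and the claim follows from \eqref{eq:trace} and \eqref{eq:large}.
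\end{proof}
\end{thm}

\begin{rem}
A fixed state of $\Phi$ is one of its outputs, so the left-hand side of \eqref{eq:sandwich} is at most $\epsilon$ for this channel.
Hence no dimension-independent function of that quantity which tends to zero with its argument can bound $\|\Phi^{\otimes2}\|_{W_1\to W_1}$.
\end{rem}

\subsection{Channels on many qubits}
If the factors act on several qubits, a tensor product of contractions need not be a contraction.

\begin{thm}\label{thm:qubits}
For any $r\ge1$ there is $c>0$ such that for all large $n$ there is a channel $\Psi$ on $n$ qubits with
\begin{align}
\|\Psi^{\otimes r}\|_{W_1\to W_1}&\le\mathrm{e}^{-cn}\,,\\
\|\Psi^{\otimes(r+1)}\|_{W_1\to W_1}&\ge2^{-r-4}\,n\,.
\end{align}
\begin{proof}
We apply Theorem \ref{thm:channel} with $q=1$ and $\epsilon=2^{-n/(5\kappa)}$, so that $D\le2^{n/5}$.
The channel $\Psi$ keeps the first qubit and sends the other $n-1$ qubits to $\mathcal{K}'$ through any channel that is surjective on states.
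It then applies $\Phi$ and encodes the output isometrically in a code satisfying \eqref{eq:GV}.
From \eqref{eq:trace} and \eqref{eq:small},
\begin{equation}
\|\Psi^{\otimes r}(X)\|_{W_1}\le\frac{rn}2\,\epsilon\,\|X\|_1\le r\,n\,\epsilon\,\|X\|_{W_1}\,,
\end{equation}
which gives the first bound.
The states $\rho_0$ and $\rho_1$ arise from two inputs of $\Psi^{\otimes(r+1)}$ that differ only in the first qubit, and whose $W_1$ distance is one.
By \eqref{eq:large} and Lemma \ref{lem:code}, the outputs have $W_1$ distance at least $2^{-r-1}n/8$, and the claim follows.
\end{proof}
\end{thm}

By \eqref{eq:trace}, no channel on $(r+1)n$ qubits has a contraction coefficient above $(r+1)n$.
The linear growth in $n$ is therefore optimal.

\section{Diameter of a subspace}\label{sec:diam}
The $W_1$ diameter of a subspace is the largest distance between two states supported on it.
To turn the channel into a subspace, we keep its environment.
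The environment fits in few qudits and is cheap to discard, while the output is spread over a code.
We set
\begin{equation}
\ell=1+\log_dn\,.
\end{equation}

\begin{thm}\label{thm:diam}
For any $r\ge1$ there are $c,n_0>0$ such that for any $n\ge n_0$ and $d\ge2$ there is a proper subspace $\mathcal{V}\subset\mathcal{H}_n$ with $2\le\dim\mathcal{V}\le n^c$ and the following properties.
Any $X\in\mathcal{O}_{rn}^T$ supported on $\mathcal{V}^{\otimes r}$ satisfies
\begin{equation}\label{eq:diamsmall}
\|X\|_{W_1}\le c\,\ell\,\|X\|_1\,,
\end{equation}
while two states $\rho',\rho''$ supported on $\mathcal{V}^{\otimes(r+1)}$ satisfy
\begin{equation}\label{eq:diamlarge}
\|\rho'-\rho''\|_{W_1}\ge2^{-r-5}\,n\,.
\end{equation}
\begin{proof}
We apply Theorem \ref{thm:channel} with $q=1$ and $\epsilon=1/n$, so that $D\le n^\kappa$.
Let $k=\lceil\log_dD\rceil\le1+\kappa\log_dn$.
For $n\ge n_0(r)$ we have $k\le n/2$, and \eqref{eq:GV} provides an isometry $J$ from $\mathcal{K}$ into a code on $n-k$ qudits with distance at least $n/16$.
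Let $J'$ be any isometry from $\mathcal{K}$ to the other $k$ qudits, which we call the environment.
We define $\mathcal{V}$ as the range of $R=(J\otimes J')\,T$.

Let $X=R^{\otimes r}\,Y\,(R^{\otimes r})^\dag$, and let $\mathcal{I}$ be the set of the $rk$ environment qudits.
Then $\Tr_{\mathcal I}X$ is an isometric image of $\Phi^{\otimes r}(Y)$.
From \eqref{eq:discard}, \eqref{eq:trace} and \eqref{eq:small},
\begin{align}
\|X\|_{W_1}&\le r\,k\,\|X\|_1+\frac{rn}2\left\|\Phi^{\otimes r}(Y)\right\|_1\nonumber\\
&\le r\left(k+\tfrac12\right)\|X\|_1\,,
\end{align}
which proves \eqref{eq:diamsmall}.

Let $\rho'$ and $\rho''$ be the images of $\rho_0$ and $\rho_1$ under $R^{\otimes(r+1)}$.
After the environments are discarded, they lie in a code of distance at least $n/16$, and by \eqref{eq:large} their difference has trace norm at least $2^{-r}$.
The claim \eqref{eq:diamlarge} follows from \eqref{eq:discard} and Lemma \ref{lem:code}.
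\end{proof}
\end{thm}

\begin{rem}
By the duality of \cite[Proposition 9]{DMTL}, Theorem \ref{thm:diam} is also a statement about concentration.
Any observable with quantum Lipschitz constant one, compressed to $\mathcal{V}^{\otimes r}$, has its whole spectrum in an interval of length $O(\ell)$.
On $\mathcal{V}^{\otimes(r+1)}$, the spectrum of such a compression can have width $\Omega(n)$.
\end{rem}

\section{Quantum transportation inequalities}\label{sec:marton}
We can now prove our main result, which reduces to \eqref{eq:main} for $d=2$.

\begin{thm}[Failure of tensorization]\label{thm:marton}
For any $r\ge1$ there are $c,n_0>0$ such that for any $n\ge n_0$ and $d\ge2$ there is a full-rank state $\sigma\in\mathcal{S}_n$ with
\begin{equation}
C(\sigma^{\otimes r})\le\frac{c\,\ell^2}{\ln n}\,,\qquad C(\sigma^{\otimes(r+1)})\ge\frac{n^2}{c\ln n}\,.
\end{equation}
\begin{proof}
Let $\mathcal{V}$ be as in Theorem \ref{thm:diam}, with projector $P$ and dimension $D$, and let $|\psi\rangle\in\mathcal{V}$ be a unit vector.
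We set $\delta=\mathrm{e}^{-n^3}/r$ and
\begin{align}
\tau&=\left(1-\frac1n\right)|\psi\rangle\langle\psi|+\frac{P}{nD}\,,\\
\sigma&=(1-\delta)\,\tau+\delta\,\frac{\I-P}{d^n-D}\,.
\end{align}
The largest eigenvalue of $\tau^{\otimes r}$ is at least $1-r/n$.
Any state $\rho$ with $S(\rho\|\tau^{\otimes r})<\infty$ is supported on $\mathcal{V}^{\otimes r}$.
Combining \eqref{eq:diamsmall} with \eqref{eq:pinsker} of Lemma \ref{lem:leak}, we get
\begin{equation}\label{eq:Ctau}
C(\tau^{\otimes r})=O\left(\ell^2/\ln n\right)\,.
\end{equation}
We have $\sigma^{\otimes r}=(1-u)\,\tau^{\otimes r}+u\,\xi$, where $0<u\le\mathrm{e}^{-n^3}$ and $\xi$ is a state supported on the orthogonal complement of $\mathcal{V}^{\otimes r}$.
We apply Lemma \ref{lem:leak} with the projector $P^{\otimes r}$.
With its notation and \eqref{eq:trace}, any $\rho\in\mathcal{S}_{rn}$ satisfies
\begin{align}
&\|\rho-\sigma^{\otimes r}\|_{W_1}\nonumber\\
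&\le(1-t)\,\|\rho_P-\tau^{\otimes r}\|_{W_1}+4\,r\,n\sqrt{S(\rho\|\sigma^{\otimes r})/n^3}\nonumber\\
&\le\left(\sqrt{C(\tau^{\otimes r})}+\frac{4r}{\sqrt n}\right)\sqrt{S(\rho\|\sigma^{\otimes r})}\,.
\end{align}
Together with \eqref{eq:Ctau}, this proves the first bound.

By \eqref{eq:diamlarge} and the triangle inequality, some state $\rho$ supported on $\mathcal{V}^{\otimes(r+1)}$ has distance at least $2^{-r-6}n$ from $\sigma^{\otimes(r+1)}$.
The subspace $\mathcal{V}$ is invariant under $\sigma$, whose eigenvalues on it are at least $1/(2nD)$.
Therefore,
\begin{equation}
S(\rho\|\sigma^{\otimes(r+1)})\le(r+1)\ln(2nD)=O(\ln n)\,,
\end{equation}
and the claim follows.
\end{proof}
\end{thm}

\begin{rem}
The large eigenvalue of $\sigma$ serves only to gain a logarithm.
For the maximally mixed state on $\mathcal{V}$, Pinsker's inequality and \eqref{eq:diamsmall} give a constant $O(\ell^2)$ for $r$ copies, and the lower bound for $r+1$ copies is unchanged.
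\end{rem}

The following Proposition \ref{prop:opt} limits the size of any violation of \eqref{eq:classical} by tensor powers.

\begin{prop}\label{prop:opt}
For any $\sigma\in\mathcal{S}_n$ and $k\ge2$,
\begin{equation}
C(\sigma)\le C(\sigma^{\otimes k})\le64\,k^2\ln(2k)\,n^2\,C(\sigma)\,.
\end{equation}
\begin{proof}
The first inequality follows from \eqref{eq:discard} by testing \eqref{eq:TC} on the states $\rho\otimes\sigma^{\otimes(k-1)}$.
If $\sigma$ is pure, all the constants vanish.
Otherwise, let $1-u<1$ be its largest eigenvalue.
For any projector $Q$ that commutes with $\sigma$ and has weight $y=\Tr[\sigma Q]\in(0,1)$, testing \eqref{eq:TC} on $\sigma Q/y$ gives
\begin{equation}\label{eq:Clow}
C(\sigma)\ge\frac{(1-y)^2}{\ln(1/y)}\,.
\end{equation}

If $u\le1/(4k^2)$, we take $y=u$ and get $C(\sigma)\ge1/(2\ln(1/u))$.
The largest eigenvalue of $\sigma^{\otimes k}$ is at least $1-ku\ge1-\sqrt u$.
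From \eqref{eq:trace} and \eqref{eq:pinsker},
\begin{equation}
C(\sigma^{\otimes k})\le\frac{32\,k^2n^2}{\ln(1/u)}\le64\,k^2n^2\,C(\sigma)\,.
\end{equation}

If $u>1/(4k^2)$, we can choose $Q$ with $1/(4k^2)\le y\le2/3$.
Indeed, $y=u$ works for $u\le2/3$.
For $u>2/3$ all the eigenvalues are below $1/3$, and one of their partial sums lies in $[1/3,2/3]$.
Then \eqref{eq:Clow} gives $C(\sigma)\ge1/(18\ln(2k))$, and the claim follows from $C(\sigma^{\otimes k})\le k^2n^2/2$.
\end{proof}
\end{prop}

Theorem \ref{thm:marton} and Proposition \ref{prop:opt} together give:

\begin{cor}
For any $r\ge1$ there is $c>0$ such that for all large $n$ and all $d\ge2$,
\begin{equation}
\frac{n^2}{c\,(1+\log_dn)^2}\le\sup_\sigma\frac{C(\sigma^{\otimes(r+1)})}{C(\sigma^{\otimes r})}\le c\,n^2\,,
\end{equation}
where $\sigma$ ranges over the full-rank states of $n$ qudits.
In particular, the supremum is $\Theta(n^2)$ for $d\ge n$.
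\end{cor}

\section{Future perspectives}
We have shown that a strong transportation inequality or contraction bound for $r$ independent copies of a quantum system can be almost entirely lost on adding one more copy.
Several questions remain open.

\begin{itemize}
\item {\bf Local systems}

Our states are built from random unitaries and codes of linear distance.
We do not know whether \eqref{eq:classical} holds up to a constant factor for Gibbs states of local Hamiltonians at fixed temperature.

\item {\bf Logarithmic factors}

For qubits, a factor $\ln^2n$ separates our bounds on the largest ratio.
We also do not know whether $C(\sigma)=O(n)$ is compatible with $C(\sigma^{\otimes2})=\Omega(n^2)$.

\item {\bf Explicit examples}

Theorem \ref{thm:channel} is probabilistic, and its exponent $\kappa$ is large.
It would be useful to have explicit unitaries, and to know how the dimension in Theorem \ref{thm:qudit} must grow with $r$.
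\end{itemize}

\appendices
\section{Lemmas}\label{app:lemmas}
The first two lemmas are standard consequences of uniform smoothness and concentration of measure.

\begin{lem}\label{lem:ES}
Let $f$ and $(g_\alpha)_{\alpha\in\mathcal{A}}$ be bounded functions of the independent variables $(U_\alpha)_{\alpha\in\mathcal{A}}$ with values in the $L\times L$ matrices, $L\ge8$.
If $f-g_\alpha$ does not depend on $U_\alpha$ for each $\alpha$, then
\begin{equation}
\E\|f-\E f\|_\infty^2\le60\ln L\,\sum_\alpha\E\|g_\alpha\|_\infty^2\,.
\end{equation}
\begin{proof}
For $p\ge2$, the inequality of Ball, Carlen and Lieb \cite{BCL} implies
\begin{equation}
\|X+Y\|_p^2+\|X-Y\|_p^2\le2\|X\|_p^2+2(p-1)\|Y\|_p^2\,.
\end{equation}
If $\E[Y|X]=0$, Jensen's inequality gives $\E\|X-Y\|_p^2\ge\E\|X\|_p^2$, hence
\begin{equation}\label{eq:smooth}
\E\|X+Y\|_p^2\le\E\|X\|_p^2+2p\,\E\|Y\|_p^2\,.
\end{equation}
We reveal the $U_\alpha$ one at a time and write $f-\E f$ as the sum of the martingale differences $Y_\alpha$.
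Each $Y_\alpha$ is a difference of two conditional expectations of $g_\alpha$, so $\E\|Y_\alpha\|_p^2\le4\,\E\|g_\alpha\|_p^2$.
We iterate \eqref{eq:smooth} with $p=\ln L$, for which $\|\cdot\|_\infty\le\|\cdot\|_p\le\mathrm{e}\|\cdot\|_\infty$.
The claim follows since $8\mathrm{e}^2<60$.
\end{proof}
\end{lem}

\begin{lem}\label{lem:net}
Let $U=(U_\alpha)$ be independent Haar unitaries on $\mathbb{C}^K$.
Let the matrix $f_x(U)$ depend linearly on $x$ in a real normed space of dimension $k$.
Suppose that for $\|x\|\le1$ we have $\E\|f_x\|_\infty\le\mu$, and that $f_x$ is $b$-Lipschitz from the metric $(\sum_\alpha\|U_\alpha-U'_\alpha\|_2^2)^{1/2}$ to the operator norm.
Then, for an absolute constant $c$,
\begin{equation}
\Big(\E\max_{\|x\|\le1}\|f_x\|_\infty^4\Big)^{1/4}\le2\mu+c\,b\sqrt{k/K}\,.
\end{equation}
\begin{proof}
There is an absolute constant $c_0>0$ such that any real $b$-Lipschitz function of $U$ exceeds its mean by $t$ with probability at most $\mathrm{e}^{-c_0Kt^2/b^2}$ \cite[Corollary 17]{MM}.
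The unit ball has a $1/2$-net with at most $5^k$ points, and the maximum of $\|f_x\|_\infty$ on the ball is at most twice its maximum on the net.
The former therefore exceeds $2\mu+2t$ with probability at most $\min(1,5^k\mathrm{e}^{-c_0Kt^2/b^2})$, and the claim follows by integration.
\end{proof}
\end{lem}

The next proof uses the distance operator of a subspace from Ref. \cite{DT}.

\begin{lem}\label{lem:code}
If $X\in\mathcal{O}_n^T$ is supported on a code of distance at least $\Delta\in\mathbb{N}$, then $\|X\|_{W_1}\ge\Delta\,\|X\|_1/2$.
\begin{proof}
Let $X^\pm$ be the positive and negative parts of $X$.
Let $\mathcal{W}_k$ be the span of the images of the support of $X^+$ under the operators acting on at most $k$ qudits, and let $P_k$ be its projector.
We set $H=\sum_{k=0}^{\Delta-1}P_k$.
By the code property, the support of $X^-$ is orthogonal to $\mathcal{W}_{\Delta-1}$, hence
\begin{equation}
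\Tr[HX]=\Delta\,\Tr X^+=\Delta\,\|X\|_1/2\,.
\end{equation}
Let $P_k^{(i)}$ be the projector onto the span of the images of $\mathcal{W}_k$ under the operators on the qudit $i$.
It commutes with all these operators, and $P_k\le P_k^{(i)}\le P_{k+1}$.
Therefore $H^{(i)}=\sum_{k=0}^{\Delta-1}P_k^{(i)}$ acts trivially on the qudit $i$, and $0\le H^{(i)}-H\le P_\Delta-P_0\le\I$.
For any decomposition as in \eqref{eq:W1},
\begin{align}
\Tr[HX^{(i)}]&=\Tr\left[\left(H-H^{(i)}+\tfrac12\I\right)X^{(i)}\right]\nonumber\\
&\le\tfrac12\|X^{(i)}\|_1\,,
\end{align}
and the claim follows by summing over $i$.
\end{proof}
\end{lem}

The last lemma is a block version of the state-dependent Pinsker inequalities of Refs. \cite{OW,MFW}.

\begin{lem}\label{lem:leak}
Let $P$ be a projector, and let $\tau$ and $\xi$ be states supported on its range and on its kernel, respectively.
Let $\sigma=(1-u)\,\tau+u\,\xi$ with $0<u<1/2$.
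For a state $\rho$ with $S(\rho\|\sigma)<\infty$, write $P\rho P=(1-t)\,\rho_P$, where $\rho_P$ is a state, taken equal to $\tau$ if $t=1$.
Then $(1-t)\,S(\rho_P\|\tau)\le S(\rho\|\sigma)$, and
\begin{equation}\label{eq:leak}
\left\|\rho-\sigma-(1-t)(\rho_P-\tau)\right\|_1\le8\sqrt{\frac{S(\rho\|\sigma)}{\ln(1/u)}}\,.
\end{equation}
In particular, for any state $\sigma$ with an eigenvalue $1-u\in(1/2,1)$,
\begin{equation}\label{eq:pinsker}
\|\rho-\sigma\|_1\le8\sqrt{\frac{S(\rho\|\sigma)}{\ln(1/u)}}\,.
\end{equation}
\begin{proof}
Let $Q=\I-P$ and $Q\rho Q=t\rho_Q$, with $\rho_Q=\xi$ if $t=0$, and let $\eta=\sqrt{S(\rho\|\sigma)/\ln(1/u)}$.
Data processing under the pinching with $P$ and $Q$ gives
\begin{equation}\label{eq:pinch}
(1-t)\,S(\rho_P\|\tau)+t\,S(\rho_Q\|\xi)\le S(\rho\|\sigma)\,,
\end{equation}
which contains the first claim.

Let $Q\rho P=\sum_i\lambda_i|b_i\rangle\langle a_i|$ be a singular value decomposition with $\lambda_i>0$, and let $\lambda=\sum_i\lambda_i$.
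Complete the $a_i$ and the $b_i$ to orthonormal bases of the ranges of $P$ and $Q$.
Consider the channel with Kraus operators $|0\rangle\langle a_i|+|1\rangle\langle b_i|$, together with $|0\rangle\langle a|$ and $|1\rangle\langle b|$ for the added basis vectors.
It sends $\rho$ and $\sigma$ to the qubit states with Bloch vectors $x=(2\lambda,0,1-2t)$ and $(0,0,z)$, where $z=1-2u$.
A qubit state with Bloch radius $y$ has entropy $\ln2-f(y)$, where
\begin{equation}
f(y)=\sum_{k\ge1}\frac{y^{2k}}{2k(2k-1)}
\end{equation}
is a convex function of $y^2$.
Therefore,
\begin{align}
S(\rho\|\sigma)&\ge f(|x|)-f(z)-f'(z)\,(x_3-z)\nonumber\\
&\ge\frac{f'(z)}{2z}\left(|x|^2-2zx_3+z^2\right)\nonumber\\
&=\frac{1}{1-2u}\ln\frac{1-u}{u}\,\left(\lambda^2+(t-u)^2\right)\,.
\end{align}
The prefactor is at least $\ln(1/u)$, because $\ln(1-u)-2u\ln u$ is concave and vanishes at $0$ and $1/2$.
Hence $\lambda\le\eta$ and $|t-u|\le\eta$.

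The operator in \eqref{eq:leak} equals
\begin{equation}
(P\rho Q+Q\rho P)+(t-u)(\xi-\tau)+t\,(\rho_Q-\xi)\,.
\end{equation}
Each of the first two terms has trace norm at most $2\eta$.
If $t\ge2u$, the third has trace norm at most $2t\le4(t-u)\le4\eta$.
If $t<2u$, Pinsker's inequality and \eqref{eq:pinch} bound it by $2\sqrt{u\,S(\rho\|\sigma)}\le2\eta$.
This proves \eqref{eq:leak}.
If $P$ has rank one, then $\rho_P=\tau$, and the claim \eqref{eq:pinsker} follows.
\end{proof}
\end{lem}

\end{document}
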